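\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Cutoff in Bayesian Quantile Regression]{Cutoff for the Gibbs Sampler of Bayesian Quantile Regression with Random Design and Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

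\begin{abstract}
We study the standard Gibbs sampler for Bayesian quantile regression with fixed scale, which imputes the mixing variables of the asymmetric Laplace law. There are $n$ independent observations and $p\le n^{1-\eta}$ coefficients. The design consists of an intercept and independent sub-Gaussian covariates, the errors have a positive, bounded, Lipschitz conditional density, and the prior is flat or weakly informative Gaussian. We prove that the total variation mixing time from the worst point within distance $D$ of the true parameter, where $\sqrt{p/n}\le D=O(1)$, is $\frac14\log(n/p)\log(nD^2)+o_P(\log^2n)$. In particular, from a cold start the sampler has cutoff at time $\frac14\log n\,\log(n/p)$. The constant depends neither on the quantile level nor on the distribution of the data.
\end{abstract}

\maketitle

\section{Introduction}

The asymmetric Laplace law is the distribution of
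\[
Y=\delta+\mu X+\sigma\sqrt X\,Z,
\]
where $X$ is exponential and $Z$ is an independent standard normal variable. Kozubowski, Sarantsev and Spiker \cite{KSS} studied the pair $(X,Y)$, with $X$ gamma distributed, under the name of the {\it bivariate gamma generalized Laplace} law. In the exponential case they showed that $\delta$ is estimated from $n$ such pairs at the rate $\sqrt{n\log n}$ \cite[Theorem 4.3]{KSS}. From $Y$ alone, the rate is $\sqrt n$.

Such pairs are generated routinely in Bayesian quantile regression, which uses the asymmetric Laplace law as a working likelihood \cite{YM}. The Gibbs sampler of Kozumi and Kobayashi \cite{KK} imputes $X$ and then draws the coefficients as if $X$ had been observed. The speed of such an algorithm is tied to the fraction of missing information \cite{LWK}, and by \cite{KSS} this fraction tends to one. This raises the question of how many iterations the sampler needs.

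Geometric ergodicity was established in \cite{KH}, and for Laplace errors in \cite{CH}, without a usable dependence on $n$ and $p$. Polynomial mixing bounds for the probit, logit and lasso samplers appear in \cite{LZ}. The closest quantitative result we know is that of Cui and Qin \cite{CQ}. For Laplace errors with a lasso prior, under much weaker assumptions on the data than ours, they obtain a bound of degree at least five in $n$ from a specially constructed initial law.

For random data, under assumptions (A1)--(A3) of Section~\ref{sec:main}, we find the mixing time to first order. Our contributions are the following.

\begin{itemize}
\item In every dimension $p\le n^{1-\eta}$, the sampler needs $(\frac14+o_P(1))\log n\,\log(n/p)$ iterations from the worst point at bounded distance from the truth (Theorem~\ref{thm:main}). At this time its distance from the posterior drops from near one to near zero, which is the {\it cutoff} phenomenon.

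\item Near the posterior, each iteration multiplies relative entropy by at most $1-(4-o(1))/\log(n/p)$, up to an additive $1/n$ (Theorem~\ref{thm:entropy}). A spectral gap would not suffice for Theorem~\ref{thm:main}. Its inverse must be multiplied by the logarithm of the initial density ratio, which can be of order $n$.

\item The posterior is neither smooth nor strongly log-concave at its own scale, and the imputed precisions $1/X$ are heavy tailed. We write each precision as a Poisson sum. Conditioning on the largest terms removes both difficulties, and we prove that these terms carry a vanishing fraction of the relative entropy (Lemma~\ref{lem:key}).
\end{itemize}

Several tools are adapted from earlier work. The two half-step contractions follow the pattern known for the proximal sampler \cite{CCSW} and use the shifted composition rule of \cite{AC}. Transport along a subspace was applied to Gibbs samplers with smooth, strongly log-concave targets in \cite{ALZ}. Revealing information in stages is in the spirit of localization schemes \cite{CE}. The lower bound combines the leave-one-out method of random matrix theory with an information bound of the type used in \cite{RZ}.

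Section~\ref{sec:sampler} defines the sampler and gives its Poisson representation. Section~\ref{sec:main} states the results. Their proofs are in the Appendix.

\section{The Gibbs Sampler: Basic Properties}
\label{sec:sampler}

\subsection{The posterior and the transition kernel}
Given data $(a_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, let $r_i=r_i(\theta)=y_i-a_i^\top\theta$. Fix a quantile level $\tau\in(0,1)$. The posterior has the probability density function (PDF) $\pi\propto e^{-V}$, where
\[
V(\theta)=V_0(\theta)+\sum_i|r_i|,\qquad
V_0(\theta)=(2\tau-1)\sum_ir_i+\tfrac12(\theta-\theta_{\rm pr})^\top Q(\theta-\theta_{\rm pr}).
\]
Here $\theta_{\rm pr}$ and $Q\succeq0$ are the prior mean and precision, and $Q=0$ gives the flat prior. Any other fixed scale of the likelihood reduces to this one by rescaling $y$ and $\theta$.

\begin{defn}
One step $\theta\mapsto\theta'$ of the sampler $P$ consists of two draws. First, draw independent $X_i$ with the PDFs
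\begin{equation}\label{eq:gig}
(2\pi x)^{-1/2}\exp\Bigl(|r_i|-\frac x2-\frac{r_i^2}{2x}\Bigr),\quad x>0,
\end{equation}
and put $w_i=1/X_i$. Then draw $\theta'$ from the PDF proportional to $\exp(-V_0-\frac12\sum_iw_ir_i^2)$. This law is normal with precision $\Lambda=Q+\sum_iw_ia_ia_i^\top$. We denote its mean by $\hat\theta$.
\end{defn}

\subsection{Poisson representation}
Let $\varphi$ and $\Phi$ be the standard normal PDF and distribution function. Let $\mathcal P_r$ be the law of the Poisson process on $(0,\infty)$ with intensity $2\varphi(r/s)\,ds$, and define
\[
\rho_h(r)=2\int_h^\infty\bigl(\varphi(0)-\varphi(r/s)\bigr)\,ds,\qquad 0\le h\le\infty .
\]

\begin{proposition}\label{prop:poisson}
Under $\mathcal P_{r_i}$, the sum of $s^{-2}$ over all points has the law of $w_i$. On $(h,h']$, the density of $\mathcal P_r$ with respect to $\mathcal P_0$ is
\begin{equation}\label{eq:lik}
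\exp\Bigl(\rho_h(r)-\rho_{h'}(r)-\frac{r^2}2\sum_{h<s\le h'}s^{-2}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
The substitution $z=|r|/s$ and an integration by parts give $\rho_0(r)=|r|$. By Campbell's formula, $\E\exp(-\frac t2\sum s^{-2})=\exp(|r|-\sqrt{r^2+t})$. This equals $\E e^{-tw/2}$, since \eqref{eq:gig} integrates to one for every $r$. Campbell's formula also shows that tilting by \eqref{eq:lik} multiplies the intensity by $e^{-r^2/(2s^2)}$.
\end{proof}

We may therefore regard the latent variable as the set $\omega$ of pairs $(i,s)$, where $s$ is a point of the $i$th process. Let $\omega_h$ be its part with $s\le h$. If $\theta$ has a PDF proportional to $e^{-V-U}$, then by \eqref{eq:lik} its conditional PDF given $\omega_h$ is proportional to
\begin{equation}\label{eq:cond}
\exp\Bigl(-V_0-U-\sum_i\rho_h(r_i)-\frac12\sum_{(i,s)\in\omega_h}\frac{r_i^2}{s^2}\Bigr).
\end{equation}
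For $h>0$ we have $\rho_h'(r)=2\Phi(r/h)-1$ and $\rho_h''(r)=2\varphi(r/h)/h$, so the kinks have disappeared. Under $\mathcal P_r$, the sum $\sum_{s>h}s^{-2}$ has mean $\bar w_h(r)=\rho_h'(r)/r\le(|r|\vee h)^{-1}$ and variance at most $(|r|\vee h)^{-3}$. The expected number of points in $(0,h]$ is at most $he^{-r^2/(2h^2)}$.

\section{Mixing Time of the Sampler}
\label{sec:main}

Fix $\eta>0$, $K<\infty$, and a positive continuous function $f_0$ on $\mathbb R$. For each $n$, the data are independent copies of $(a,y)$ with $y=a^\top\theta_*+\varepsilon$, and we assume the following.

\begin{enumerate}
\item[(A1)] We have $1\le p\le n^{1-\eta}$ and $a=(1,z_2,\dots,z_p)^\top$. The $z_j$ are independent, with mean $0$, variance $1$ and $\E\exp(z_j^2/K)\le2$.
\item[(A2)] Given $a$, the error $\varepsilon$ has a $K$-Lipschitz PDF $f(\cdot\mid a)$ with $f_0\le f(\cdot\mid a)\le K$, and $\PP(\varepsilon\le0\mid a)=\tau$.
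\item[(A3)] The prior satisfies $\|Q\|\le K$ and $|Q(\theta_*-\theta_{\rm pr})|\le K\sqrt p$.
\end{enumerate}

The errors may be heteroskedastic and need not have any moments. Define
\[
\tmix(D,\epsilon)=\min\Bigl\{k:\sup_{|\theta_0-\theta_*|\le D}\|P^k(\theta_0,\cdot)-\pi\|_{\rm TV}\le\epsilon\Bigr\}.
\]

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)} and let $\sqrt{p/n}\le D_n\le K$. For every $\epsilon\in(0,1)$, as $n\to\infty$,
\[
\tmix(D_n,\epsilon)=\tfrac14\log(n/p)\,\log(nD_n^2)+o_P(\log^2n).
\]
\end{theorem}

The main term does not depend on $\epsilon$. Hence there is cutoff from a cold start and, in polynomial dimension, also from starts within the statistical error $\sqrt{p/n}$.

\begin{corollary}
Assume {\rm(A1)--(A3)} and fix $D>0$ and $\epsilon\in(0,1)$. Then, in probability,
\[
\frac{\tmix(D,\epsilon)}{\log n\,\log(n/p)}\to\frac14,
\qquad\text{and, if }p\ge n^\eta,\qquad
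\frac{\tmix(\sqrt{p/n},\epsilon)}{\log p\,\log(n/p)}\to\frac14 .
\]
\end{corollary}

Both bounds in Theorem~\ref{thm:main} use the next result. Here $H(\mu\mid\nu)$ denotes relative entropy.

\begin{theorem}\label{thm:entropy}
Assume {\rm(A1)--(A3)} and fix $B>0$. There are $c>0$ and $\epsilon_n\to0$ such that, with probability tending to one, the following holds for all probability measures $\mu$:
\begin{align}
H(\mu P\mid\pi)&\le\Bigl(1-\frac c{\log n}\Bigr)H(\mu\mid\pi)+\frac1n&&\text{if }\mu\le e^{Bn}\pi,\label{eq:rough}\\
H(\mu P\mid\pi)&\le\Bigl(1-\frac{4-\epsilon_n}{\log(n/p)}\Bigr)H(\mu\mid\pi)+\frac1n&&\text{if }\mu\le e^{n/\log^3n}\pi.\label{eq:sharp}
\end{align}
\end{theorem}

\begin{Remark}
The constant can be understood informally. Let $\Sigma=2\E[f(0\mid a)aa^\top]$. The posterior precision is about $n\Sigma$, and the points $s>h$ contribute about $n\log(1/h)\Sigma$ to $\Lambda$. There are only $o(p)$ points with $s\ll\sqrt{p/n}$, too few to obstruct a typical direction. Thus a step covers the fraction $2/\log(n/p)$ of the distance to the center, whatever $\Sigma$ is. That distance must be reduced from $D$ to $n^{-1/2}$. For $p=1$, the logarithm is the one found in \cite{KSS}.
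\end{Remark}

\begin{Remark}
With a flat prior, the sampler commutes with invertible linear changes of the design. The results then cover correlated covariates $Ta$, with distance measured by $|T^\top(\theta_0-\theta_*)|$. The results are asymptotic, and we do not identify the cutoff window. An unknown scale parameter and the regime $p=n^{1-o(1)}$ are not treated.
\end{Remark}

\section{Appendix}

\subsection{Notation and estimates for the data}
The matrix $\Sigma$ lies between $2f_0(0)I$ and $2KI$. After an affine change of coordinates, we assume $\theta_*=0$ and $\Sigma=I$. This changes distances by bounded factors, which does not affect Theorem~\ref{thm:main}. Put
\begin{gather*}
L=\log n,\qquad\gamma=p/n,\qquad\ell=\tfrac12\log(n/p)\asymp L,\\
b=\gamma L^{10},\qquad h_0=\sqrt\gamma\,L^{-45},\qquad h_1=\sqrt\gamma\,L^3,\qquad h_2=\sqrt\gamma\,e^{\sqrt L}.
\end{gather*}
Throughout, $n$ is large, and $c,C$ are positive constants not depending on $n$. A quantity is {\it negligible} if it is uniformly $O(n^{-k})$ for every $k$. Let $\Pi_S$ be the orthogonal projection onto the span of $\{a_i:i\in S\}$, and let $\Pi_S^\perp=I-\Pi_S$.

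By the Hanson--Wright inequality \cite{RV}, for any deterministic matrix $A$, with probability tending to one,
\begin{equation}\label{eq:HW}
\max_i|a_i^\top Aa_i-\E\,a^\top Aa|\le CL\sqrt p\,\|A\|.
\end{equation}

\begin{lemma}\label{lem:data}
With probability tending to one, the following holds for all unit vectors $v$.
\begin{enumerate}
\item[(a)] $|a_i|^2\le CpL$ for all $i$, and $|\Pi_S^\perp a_i|^2\ge cp/L^2$ whenever $i\notin S$ and $|S|\le p/L^4$.
\item[(b)] $\sum_i(a_i^\top v)^2\one\{|a_i^\top v|>L\}\le CpL^2$.
\item[(c)] For $k=0,1,2$ and every intersection $E$ of two open or closed half-spaces of $\mathbb R^{p+1}$,
\[
\Bigl|\frac1n\sum_i(a_i^\top v)^k\one_E(a_i,y_i)-\E\bigl[(a^\top v)^k\one_E(a,y)\bigr]\Bigr|\le CL^3\bigl(\sqrt{\gamma\PP(E)}+\gamma\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The intercept gives $|a_i|\ge c$. Together with \eqref{eq:HW}, this proves (a) for $S=\emptyset$. Given $(a_j)_{j\in S}$, sub-Gaussianity yields $\PP(|\Pi_Sa_i|^2>C(|S|+x))\le e^{-x}$. A union bound with $x=4|S|L$ gives $|\Pi_Sa_i|^2\le C|S|L$ for all $S$ and $i\notin S$. This proves (a).

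Intersections of three half-spaces have VC dimension $O(p)$. The relative deviation inequality \cite[Theorem 5.1]{BBL} therefore bounds the difference between the empirical and true probabilities of every such set $E$ by $C(\sqrt{\gamma L\,\PP(E)}+\gamma L)$. In particular, at most $CpL$ indices have $|a_i^\top v|>L$. A union bound over subsets and a $1/4$-net of the sphere gives $\|\sum_{i\in S}a_ia_i^\top\|\le C(p+|S|L)$ for all $S$. This proves (b). For (c), integrate the deviation bound for $E\cap\{\pm a^\top v>x\}$ over $0<x<L$, and use (b) for the remainder.
\end{proof}

From now on, the data are fixed and satisfy Lemma~\ref{lem:data}. We record the consequences. Let $G(\theta,t)=\sum_ia_ia_i^\top\one\{|r_i|\le t\}$. By (c) and (A2), for all $\theta$ and $t\ge b$, both $\|G(\theta,t)\|$ and $\#\{i:|r_i|\le t\}$ are at most $Cn\min(t,1)$. Integrating over level sets, we get for every nonincreasing $g\ge0$ and every $\theta$:
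\begin{equation}\label{eq:layer}
\sum_ig(|r_i|)+\Bigl\|\sum_ig(|r_i|)a_ia_i^\top\Bigr\|\le Cn\Bigl(b\,g(0)+\int_0^1g\Bigr).
\end{equation}
Similarly, for $b\le t\le1$ and any fixed $R$,
\begin{equation}\label{eq:G}
\|G(\theta,t)-ntI\|\le Cnt(t+|\theta|+L^{-2}),\qquad G(\theta,t)\succeq c_Rnt\,I\ \text{ if }|\theta|\le2R .
\end{equation}

Let $\Lambda_h=\sum_{(i,s)\in\omega,\,s>h}s^{-2}a_ia_i^\top$, and let $\bar\Lambda_h$ be its mean given $\theta$. By \eqref{eq:layer}, for $b\le h\le1$ and all $\theta$,
\begin{equation}\label{eq:global}
\sum_i\rho_h''(r_i)a_ia_i^\top\preceq CnI,\qquad\bar\Lambda_h\preceq CnL\,I .
\end{equation}
We have $\sum_ia_ia_i^\top/(|r_i|\vee h)=\int_h^\infty G(\theta,t)t^{-2}dt$. Also, $\bar w_h(r)$ differs from $(|r|\vee h)^{-1}$ by at most $Ch^{-1}e^{-r^2/(2h^2)}$. Hence, for $|\theta|\le1/L$ and $b\le h\le1$, in operator norm,
\begin{equation}\label{eq:log}
\sum_i\frac{a_ia_i^\top}{|r_i|\vee h}=n\log(1/h)I+O(n),\qquad\bar\Lambda_h=n\log(1/h)I+O(n).
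\end{equation}

The terms of $\Lambda_h$ have norm at most $CpL/h^2$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} applies to Poisson sums by passing to the limit. For each $|\theta|\le1/L$ it gives, outside an event of negligible probability,
\begin{equation}\label{eq:chernoff}
\Lambda_{h_1}=n\ell\,(I+o(1)),\qquad\Lambda_{h_1}-\Lambda_{h_2}=n\sqrt L\,(I+o(1)),\qquad\|\Lambda_{h_0}\|\le nL^{93}.
\end{equation}
The first relation also holds with any one index $i$ deleted.

Write $\nabla V=\nabla V_0-\sum_i\sgn(r_i)a_i$. The signs of $y$ and $y-a^\top\theta$ differ with probability at most $C|\theta|$. Thus (c), (A2) and (A3) give
\begin{equation}\label{eq:grad}
|\nabla V(0)|\le CL^3\sqrt{np},\qquad
|\nabla V(\theta)-\nabla V(0)-n\theta|\le Cn\bigl(|\theta|^2+L^3\sqrt{\gamma|\theta|}+L^3\gamma\bigr).
\end{equation}
It follows that $V(\theta)-V(0)\le C(n|\theta|^2+pL^6)$ on bounded sets. Using convexity outside a small fixed ball, we also get $V(\theta)-V(0)\ge cn\min(|\theta|^2,|\theta|)-CpL^6$ everywhere. So $|\log\int e^{V(0)-V}|\le CpL^6$, and for all $x>0$ and bounded $\theta$,
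\begin{equation}\label{eq:tail}
\pi(|\cdot|>x)\le e^{CpL^6-cn\min(x^2,x)},\qquad\pi(\theta)\ge e^{-C(n|\theta|^2+pL^6)}.
\end{equation}

\subsection{Two half-steps}

\begin{lemma}\label{lem:half}
Let $\varpi$ be an $m$-strongly log-concave law on a Euclidean space. Let $(T_\theta)$ be a Markov kernel, and let $T^*$ be its Bayes reversal under $\varpi$.
\begin{enumerate}
\item[(a)] If $H(T_\theta\mid T_{\theta+v})\le M|v|^2/2+\epsilon$ for $\mu$-almost all $\theta$ and all $v$, then
\[
H(\mu T\mid\varpi T)\le\frac M{M+m}H(\mu\mid\varpi)+\epsilon .
\]
\item[(b)] Suppose $T_\theta$ has a positive density $k_\theta$, and $\theta\mapsto\log k_\theta(x)+M|\theta|^2/2$ is convex and differentiable for $\nu$-almost all $x$. Then
\[
H(\nu T^*\mid\varpi)\le\frac M{M+m}H(\nu\mid\varpi T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mu_t$ be the Wasserstein geodesic from $\mu$ to $\varpi$, and let $W_2$ be its length. Couple $\theta\sim\mu$ and $\theta_t\sim\mu_t$ optimally, and draw $x\sim T_\theta$. Compare the law of $(\theta_t,x)$ with $\varpi\otimes T$. The chain rule and convexity give
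\[
H(\mu T\mid\varpi T)\le H(\mu_t\mid\varpi)+\E H(T_\theta\mid T_{\theta_t})\le H(\mu_t\mid\varpi)+\tfrac M2t^2W_2^2+\epsilon .
\]
By displacement convexity \cite[Chapter 5]{Villani}, $H(\mu_t\mid\varpi)\le(1-t)H(\mu\mid\varpi)-\frac m2t(1-t)W_2^2$. Take $t=m/(M+m)$.

(b) Let $\mu=\nu T^*$ and $g=\log(d\mu/d\varpi)$. Let $\nu_\theta$ be the law of $x$ given $\theta$ when $x\sim\nu$ and $\theta\sim T^*_x$. Then $\nabla g=\E_{\nu_\theta}\nabla\log k_\theta$, where convexity justifies differentiating under the integral. By the variational formula for entropy,
\[
H(\nu_\theta\mid T_\theta)\ge\sup_v\E_{\nu_\theta}\log\frac{k_{\theta+v}}{k_\theta}\ge\sup_v\Bigl(v^\top\nabla g-\frac M2|v|^2\Bigr)=\frac{|\nabla g|^2}{2M}.
\]
The logarithmic Sobolev inequality \cite[Chapter 9]{Villani} states that $\E_\mu|\nabla g|^2\ge2mH(\mu\mid\varpi)$. The claim follows from $H(\nu\mid\varpi T)=H(\mu\mid\varpi)+\E_\mu H(\nu_\theta\mid T_\theta)$.
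\end{proof}

\subsection{Transport across the kinks}
Let $R$ be either a constant or $1/L$. Define
\[
W(\theta)=n(|\theta|-R)_+^2,\qquad\tilde\pi\propto e^{-V-W}.
\]
The function $W$ is convex, with $\nabla^2W\preceq2nI$ everywhere and $\nabla^2W\succeq nI$ for $|\theta|\ge2R$. In this subsection, $\varpi$ is either $\tilde\pi$ or one of the laws
\[
\tilde\pi_\zeta\propto e^{-t|\theta-\zeta|^2/2}\,\tilde\pi,\qquad t=nL^{-15},\quad\zeta\in\mathbb R^p.
\]

The Bregman divergence of the absolute value is $d(r,\Delta)=|r-\Delta|-|r|+\Delta\sgn r$. It is $2$-Lipschitz in $\Delta$ and vanishes when $|r|\ge|\Delta|$. For a $C^1$ vector field $u\in L^2(\varpi)$, let
\[
\mathcal D(u)=\E\sum_id(r_i,a_i^\top u),\qquad\bar{\mathcal D}(u)=\E\sum_id(r_i+x,a_i^\top u),
\]
where $\theta\sim\varpi$ and $x$ is independent and uniform on $[-b,b]$. After averaging over $x$, the second sum is the Bregman divergence of a function with Hessian $G(\theta,b)/b$. In particular, $\bar{\mathcal D}(u)\le Cn\E|u|^2$. For a matrix $N$, define in terms of the Frobenius and nuclear norms
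\[
\Psi(N)=\inf\{\|N_1\|_F^2+\|N_2\|_*:N=N_1+N_2\}.
\]

\begin{lemma}\label{lem:kinks}
Each of $\mathcal D(u)$ and $\bar{\mathcal D}(u)$ is at most $C$ times the other plus
\[
CL^{-1}n\,\E|u|^2+CL^{13}\,\E\Psi(\nabla u)+n^{-5}.
\]
\end{lemma}

\begin{proof}
Given $\theta\sim\varpi$, draw $\omega_b$, and let $S$ be the set of indices occurring in it. Call $i$ {\it free} if $i\notin S$ and $|S|\le p/L^4$. By \eqref{eq:layer}, $\E[|S|\mid\theta]\le Cnb^2=o(p/L^4)$. So each $i$ is free with conditional probability at least $1/2$. At the cost of a factor $2$, we restrict both sums to free indices.

Condition on $\omega_b$, and write the PDF \eqref{eq:cond} as $e^{-\mathcal V}$. For free $i$, let
\[
z_i=\Pi_S^\perp a_i/|\Pi_S^\perp a_i|^2,\qquad\theta^x=\theta-xz_i .
\]
Then $r_i(\theta^x)=r_i+x$ and $|z_i|^2\le CL^2/p$. By \eqref{eq:global}, for $v$ in the range of $\Pi_S^\perp$,
\[
0\le\mathcal V(\theta+v)-\mathcal V(\theta)-v^\top\nabla\mathcal V(\theta)\le Cn|v|^2 .
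\]
Since $\E e^{\mathcal V(\theta)-\mathcal V(\theta+v)}=1$, this gives $\E e^{-v^\top\nabla\mathcal V}\le e^{Cn|v|^2}$. Thus $|z_i^\top\nabla\mathcal V|\le L\sqrt n|z_i|=o(1/b)$, except with negligible probability.

Let $A_i$ be the set of $(\theta,x)$ such that $\mathcal V$ oscillates by at most $1$ on the segment $[\theta,\theta^x]$. We have shown that its complement has negligible probability. Since $d(r,\Delta)\le2|\Delta|$, the Cauchy--Schwarz inequality lets us discard this complement in both sums.

The involution $(\theta,x)\mapsto(\theta^x,-x)$ preserves $A_i$ and Lebesgue measure, and on $A_i$ it changes the PDF by a factor of at most $e$. Write $\Delta=a_i^\top u(\theta)$ and $\Delta^x=a_i^\top u(\theta^x)$. Then $\E[\one_{A_i}d(r_i,\Delta)]$ and $\E[\one_{A_i}d(r_i+x,\Delta^x)]$ agree within a factor $e$. It remains to replace $\Delta^x$ by $\Delta$.

Put $g_i=a_i^\top(\nabla u)z_i$ and $\bar g_i=\E_x[\one_{A_i}|g_i(\theta^x)|]$. On $A_i$ we have $|\Delta^x-\Delta|\le2b\bar g_i$. Also,
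\[
\beta_i:=\PP_x(|r_i+x|\le|\Delta|)\le2|\Delta|/(|r_i|\vee b).
\]
With the convex function $\psi_1(y)=y^2/(1+|y|)$, we obtain
\[
\E_x\bigl[\one_{A_i}|d(r_i+x,\Delta^x)-d(r_i+x,\Delta)|\bigr]\le4b\bar g_i\min(1,\beta_i+2\bar g_i)\le Cb\bigl(\beta_i^2/L+L\psi_1(\bar g_i)\bigr).
\]
By \eqref{eq:layer}, $b\sum_i\beta_i^2\le Cn|u|^2$. By Jensen's inequality and the involution, $\E\psi_1(\bar g_i)\le e\,\E\psi_1(g_i)$. Finally, $\psi_1(y+y')\le4y^2+2|y'|$ and $\sum_ia_ia_i^\top\preceq CnI$. So for any decomposition $\nabla u=N_1+N_2$,
\[
\sum_{i\text{ free}}\psi_1(g_i)\le\sum_{i\text{ free}}\bigl(4|N_1^\top a_i|^2|z_i|^2+2|a_i^\top N_2z_i|\bigr)\le\frac{CL^2}\gamma\bigl(\|N_1\|_F^2+\|N_2\|_*\bigr).
\]
For $N_2$ we used its singular value decomposition and Cauchy--Schwarz. Since $bL^3/\gamma=L^{13}$, the proof is complete.
\end{proof}

\begin{lemma}\label{lem:transport}
Let $\Pi$ be a random orthogonal projection with finitely many values and $\|\E\Pi\|\le L^{-30}$. For every law $\mu$ and every $\zeta$,
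\begin{align}
nW_2^2(\mu,\tilde\pi)&\le CL^{13}H(\mu\mid\tilde\pi)+n^{-4},\label{eq:tal}\\
\E H(\Pi_\#\mu\mid\Pi_\#\tilde\pi_\zeta)&\le CL^{-2}H(\mu\mid\tilde\pi_\zeta)+n^{-4}.\label{eq:marg}
\end{align}
\end{lemma}

\begin{proof}
The left-hand sides are lower semicontinuous in $\mu$. By approximation, we may assume that $d\mu/d\varpi$ is smooth and bounded above and below. Both PDFs are then positive and locally Lipschitz. Hence the optimal map $\mathrm{id}+u$ from $\varpi$ to $\mu$ is a $C^1$ diffeomorphism with symmetric positive definite derivative \cite{CF}.

Let $\psi(y)=y-\log(1+y)$. Let $\mathcal D_0(u)\le Cn\E|u|^2$ be the expected Bregman divergence of the part of $-\log\varpi$ other than $\sum_i|r_i|$. A change of variables and an integration by parts, as in \cite{CEr}, give
\begin{equation}\label{eq:identity}
H(\mu\mid\varpi)=\mathcal D(u)+\mathcal D_0(u)+\E\tr\psi(\nabla u).
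\end{equation}
The integration by parts is justified by cutoffs, since $\operatorname{div}u\ge-p$ and both $u$ and $\nabla\log\varpi$ are in $L^2(\varpi)$. Splitting the eigenvalues of $\nabla u$ at absolute value $1$ shows that $\Psi(\nabla u)\le C\tr\psi(\nabla u)$.

Take $\varpi=\tilde\pi$. By \eqref{eq:G}, $G(\theta,b)/b+\nabla^2W\succeq cnI$ everywhere. So $cn\E|u|^2\le\bar{\mathcal D}(u)+\mathcal D_0(u)$. Lemma~\ref{lem:kinks} and \eqref{eq:identity} now give \eqref{eq:tal}.

Take $\varpi=\tilde\pi_\zeta$, so that $\mathcal D_0(u)\ge\frac t2\E|u|^2$. The map $\mathrm{id}+\Pi u$ preserves $(I-\Pi)\theta$ and is strictly monotone on each fiber. It is therefore injective. It sends $\varpi$ to a law whose image under $\Pi$ is $\Pi_\#\mu$. Repeating the computation \eqref{eq:identity} for this map, we get
\begin{align*}
H(\Pi_\#\mu\mid\Pi_\#\varpi)&\le\mathcal D(\Pi u)+\mathcal D_0(\Pi u)+\E\tr\psi(\Pi\nabla u\,\Pi)\\
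&\le Cn\E|\Pi u|^2+CL^{13}\E\Psi(\Pi\nabla u)+\E\tr(\Pi\psi(\nabla u))+n^{-5},
\end{align*}
by Lemma~\ref{lem:kinks} and Jensen's inequality. Averaging over $\Pi$ gains a factor $L^{-30}$ in the first and third terms and in the Frobenius part of $\Psi$. It gains $L^{-15}$ in the nuclear part. Together with \eqref{eq:identity}, this proves \eqref{eq:marg}.
\end{proof}

\subsection{The information in the largest weights}
We compare two experiments: the {\it actual} one, with $\theta\sim\mu$, and the {\it reference} one, with $\theta\sim\tilde\pi$. For a random element $X$, let $\cH(X)$ be the relative entropy of its actual law with respect to its reference law. Let $\cH(X\mid Y)=\cH(X,Y)-\cH(Y)$.

\begin{lemma}\label{lem:key}
For every $\mu$ with $\cH(\theta)<\infty$, we have $\cH(\omega_{h_0})\le\cH(\theta)/L+n^{-3}$.
\end{lemma}

\begin{proof}
We reveal three pieces of information from which $\omega_{h_0}$ can be simulated.

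{\it Step 1.} Reveal $\zeta=\theta+t^{-1/2}Z$, where $t=nL^{-15}$ and $Z$ is standard normal in $\mathbb R^p$. In the actual experiment only, condition $Z$ on $\max_i|a_i^\top Z|\le\sqrt pL^2$. This event is symmetric, and its complement has negligible probability. So, up to negligible terms, $\cH(\theta,\zeta)=\cH(\theta)$ and $\cH(\zeta)\le\frac t2W_2^2(\mu,\tilde\pi)$. By \eqref{eq:tal},
\[
\cH(\zeta)\le CL^{-2}\cH(\theta)+Cn^{-4}.
\]
Let $\varrho=\sqrt\gamma L^{10}$ and $J=\{i:|r_i(\zeta)|\le\varrho\}$. In the actual experiment, $|r_i(\theta)|\ge\varrho/2$ for all $i\notin J$.

{\it Step 2.} For $i\in J$, obtain the points in $(0,h_0]$ by thinning a Poisson process of rate one. Let $S_x$ be the set of $i\in J$ whose unthinned process has a point in $(0,x]$, and let $S=S_{h_0}$. Given $\zeta$, the set $S$ is independent of $\theta$. Reveal $S$ and $\Pi_S\theta$. This determines $r_i(\theta)$ for $i\in S$, which suffices to simulate the points with $i\in J$.

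When $i$ joins $S_x$, the quantity $|\Pi_{S_x}v|^2$ increases by $(a_i^\top\Pi_{S_x}^\perp v)^2/|\Pi_{S_x}^\perp a_i|^2$. By Lemma~\ref{lem:data}(a) and Markov's inequality, given $\zeta$,
\[
\|\E\Pi_S\|\le\PP(|S|>p/L^4)+\frac{CL^2h_0}p\|G(\zeta,\varrho)\|\le\frac{CL^4h_0n\varrho}p=CL^{-31}.
\]
The reference law of $\theta$ given $\zeta$ is $\tilde\pi_\zeta$. Thus \eqref{eq:marg} gives
\[
\cH(S,\Pi_S\theta\mid\zeta)\le CL^{-2}\cH(\theta)+Cn^{-4}.
\]

{\it Step 3.} Reveal the part of $\omega_{h_0}$ with $i\notin J$, and let $T_\theta$ be its law. With $\tilde r_i=r_i-a_i^\top v$, the formula for the relative entropy of Poisson processes gives
\[
H(T_\theta\mid T_{\theta+v})\le\sum_{i\notin J}\Bigl(\int_0^{h_0}\varphi(r_i/s)\frac{\tilde r_i^2}{s^2}\,ds+h_0e^{-\tilde r_i^2/(2h_0^2)}\Bigr).
\]
Since $|r_i|\ge\varrho/2$, the integrals add up to a negligible multiple of $1+|v|^2$. The second term is negligible unless $|a_i^\top v|\ge\varrho/4$, and in that case we multiply it by $16(a_i^\top v)^2/\varrho^2\ge1$. By \eqref{eq:layer} at $\theta+v$, the total is at most $Cnh_0^2\varrho^{-2}|v|^2+n^{-4}$.

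Given the first two pieces, the reference law of $\theta$ is $t$-strongly log-concave on an affine subspace. Lemma~\ref{lem:half}(a) with $M=CnL^{-110}$ bounds the conditional relative entropy of the third piece by $CL^{-95}\cH(\theta)+Cn^{-4}$. Adding the three bounds and using data processing completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}
We use the following {\it trimming principle}. If two laws are at most $e^{n^2}\nu$ and their total variation distance $\epsilon$ is negligible, then their entropies relative to $\nu$ differ negligibly. To see this, write each law as a mixture of their common part and a remainder of mass $\epsilon$. The entropy of a mixture differs from the average of the entropies by at most $\epsilon\log(e/\epsilon)$, and the remainder contributes at most $\epsilon(n^2+\log(1/\epsilon))$.

For \eqref{eq:rough}, let $R$ be a large constant. For \eqref{eq:sharp}, let $R=1/L$. The hypothesis on $\mu$ is inherited by $\mu P$. By \eqref{eq:tail}, the laws $\pi$, $\mu$ and $\mu P$ all give negligible mass to $\{|\theta|>R\}$. By trimming, we may assume that $\mu$ is supported in the ball $\{|\theta|\le R\}$.

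Let $\tilde P$ be the sampler with $V_0+W$ in place of $V_0$. Its invariant law is $\tilde\pi$. On the ball, $\mu P\le\mu\tilde P$, and $\tilde\pi/\pi$ is a constant negligibly different from one. By trimming again, it suffices to prove the theorem for $(\tilde P,\tilde\pi)$ with the additive term $n^{-2}$. Let $(\theta,\omega,\theta')$ be one step of $\tilde P$.

By \eqref{eq:cond}, the reference law of $\theta$ given $\omega_{h_0}$ has a potential with Hessian at least
\[
\nabla^2W+\int_0^\infty G(\theta,x)\frac{2x}{h_0^3}\varphi(x/h_0)\,dx\succeq mI .
\]
By \eqref{eq:G}, we may take $m=cn$ for constant $R$, and $m=(1-o(1))n$ for $R=1/L$.

Let $T_\theta$ be the law of the points in $(h,h']$, where $h<h'$ belong to $\{h_0,h_2,\infty\}$. By \eqref{eq:lik}, $H(T_\theta\mid T_{\theta+v})$ equals $\frac12v^\top(\bar\Lambda_h-\bar\Lambda_{h'})v$ minus the Bregman divergence of $\sum_i(\rho_h-\rho_{h'})(r_i)$. By the convexity of $\rho_h$ and \eqref{eq:global},
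\begin{equation}\label{eq:channel}
H(T_\theta\mid T_{\theta+v})\le\tfrac12\bigl(\|\bar\Lambda_h-\bar\Lambda_{h'}\|+Cn\bigr)|v|^2 .
\end{equation}

Condition on $\omega_{h_0}$ and apply Lemma~\ref{lem:half}(a) to the points in $(h_0,\infty)$, with $M=CnL$. This gives
\[
\cH(\theta')\le\cH(\omega)\le\cH(\theta)-(c/L)\,\cH(\theta\mid\omega_{h_0}).
\]
Together with Lemma~\ref{lem:key}, this proves \eqref{eq:rough}.

Now let $R=1/L$. Apply the same lemma to the points in $(h_0,h_2]$. By \eqref{eq:log} and \eqref{eq:channel}, we may take $M=(1+o(1))n\sqrt L$. With Lemma~\ref{lem:key}, we obtain
\begin{equation}\label{eq:mid}
\cH(\theta\mid\omega_{h_2})\ge\frac{1-o(1)}{\sqrt L}\,\cH(\theta)-n^{-3}.
\end{equation}

Next condition on $\omega_{h_2}$. The second relation in \eqref{eq:chernoff} depends only on $\omega_{h_2}$. When it holds, the Gaussian factors in \eqref{eq:cond} make the reference law $m_1$-strongly log-concave, with $m_1=(1-o(1))n\sqrt L$. For the points in $(h_2,\infty)$, the hypothesis of Lemma~\ref{lem:half}(a) holds with $M_1=(1+o(1))n\ell$. When the first relation in \eqref{eq:chernoff} also holds, so does the hypothesis of part (b), because the log-likelihood of these points has Hessian at least $-\Lambda_{h_2}\succeq-\Lambda_{h_1}$.

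For part (a), condition the actual experiment on the second relation. For part (b), condition it on both. By trimming, these conditionings have negligible effect. With $\vartheta=M_1/(M_1+m_1)$, up to negligible terms,
\[
\cH(\theta'\mid\omega_{h_2})\le\vartheta\,\cH(\omega\mid\omega_{h_2})\le\vartheta^2\,\cH(\theta\mid\omega_{h_2}).
\]
Again up to negligible terms, it follows that
\[
\cH(\theta')\le\cH(\omega_{h_2})+\cH(\theta'\mid\omega_{h_2})\le\cH(\theta)-(1-\vartheta^2)\,\cH(\theta\mid\omega_{h_2}).
\]
Since $1-\vartheta^2=(2-o(1))\sqrt L/\ell$, inequality \eqref{eq:mid} yields \eqref{eq:sharp}. \qed

\subsection{Proof of Theorem \ref{thm:main}: the upper bound}
Let $|\theta_0|\le D=D_n$. In the first step, with probability $1-O(1/n)$, there is no point below $n^{-2}$ and $\tr\Lambda\le n^6$. We condition on this event, which changes all later laws by $o(1)$ in total variation.

By Bayes' formula, the density of $\omega$ given $\theta_0$, relative to its stationary law, is $\pi(\theta_0\mid\omega)/\pi(\theta_0)\le(\det\Lambda)^{1/2}/\pi(\theta_0)$. By \eqref{eq:tail}, the law $\mu_j$ of the $j$th iterate satisfies
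\begin{equation}\label{eq:warm}
\mu_j\le e^{C(nD^2+pL^6)}\,\pi,\qquad j\ge1 .
\end{equation}
If $D\le L^{-2}$, then \eqref{eq:sharp} applies at every later step. Since $nD^2\ge cp$, we get
\begin{equation}\label{eq:decay}
H(\mu_j\mid\pi)\le n^{o(1)}\,nD^2e^{-2j/\ell}+CL/n,\qquad1\le j\le L^2 .
\end{equation}
By Pinsker's inequality, $\tmix\le\frac\ell2\log(nD^2)+o(L^2)$.

If $D>L^{-2}$, first use \eqref{eq:rough}. After $O(L\log L)$ steps, the entropy is at most $nL^{-5}$. The set where $\log(d\mu_j/d\pi)>nL^{-4}$ then has $\mu_j$-probability at most $2/L$. Condition on its complement and continue with \eqref{eq:sharp}. This gives $\tmix\le\frac\ell2L+o(L^2)$, which is the claim because $\log(nD^2)=L+o(L)$. \qed

\subsection{One step of the chain}
Write $X\lesssim Y$ if $X\le L^CY$. Expectations over the chain are conditional on the current state $\theta$.

\begin{lemma}\label{lem:step}
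{\rm(a)} If $|\theta|\le1/L$, then $|\theta'-\theta|\le(1+o(1))|\theta|/\ell+\Xi$, where $\E\Xi^2\le CL^4\gamma$.

{\rm(b)} Fix $\lambda>0$, suppose $p\ge n^\lambda$, and put $\delta=p^{-1/2}+\gamma^{1/8}+n^{-\lambda}$. There is a deterministic symmetric matrix $\Gamma_0=(I+o(1))/(n\ell)$ with the following property. If \eqref{eq:HW} holds for $A=\Gamma_0$, then for all $|\theta|\le n^{-\lambda}$ the vector $\xi=\theta'-\theta+\Gamma_0(\nabla V(0)+n\theta)$ satisfies
\[
\E|\xi|^2\lesssim|\theta|^2+\gamma,\qquad\|\E\,\xi\xi^\top\|\lesssim\delta^2(|\theta|^2+\gamma).
\]
\end{lemma}

\begin{proof}
A subscript $(i)$ indicates that $w_i$ has been set to zero. We first note that $\|\Lambda^{-1}\|$, $|\hat\theta-\theta|$ and their versions with a subscript have all moments polynomially bounded in $n$. Indeed, $G(\theta,1)-a_ia_i^\top\succeq cnI$. The variables $1/w$ and $wr^2$ have bounded moments for $|r|\le1$, and so does $w|r|$ for $|r|>1$. For the terms with $|r_i|\le1$, use $|\Lambda^{-1/2}\sum w_ir_ia_i|^2\le\sum w_ir_i^2$. So events of negligible probability can be ignored when we take moments of these quantities.

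(a) With $h=\sqrt\gamma$ and $Z$ standard normal,
\[
\theta'-\theta=\Lambda^{-1}\Bigl(-\nabla V_0+\sum_{\omega\setminus\omega_h}\frac{r_ia_i}{s^2}\Bigr)+\Lambda^{-1}\sum_{\omega_h}\frac{r_ia_i}{s^2}+\Lambda^{-1/2}Z .
\]
By \eqref{eq:chernoff}, we may assume $\|\Lambda^{-1}\|\le(1+o(1))/(n\ell)$. By \eqref{eq:layer}, the bracket has mean $-\nabla V+O(nh)$, and its covariance has trace at most $CnpL$. The squared norm of the second term is at most $\|\Lambda^{-1}\|\sum_{\omega_h}r_i^2/s^2$, and this sum has mean at most $Cnh^2=Cp$. Now apply \eqref{eq:grad}.

(b) The bound on $\E|\xi|^2$ follows from (a) and \eqref{eq:grad}. We bound the covariance and the mean of $\xi$ in four steps.

{\it Step 1: the matrix $\Gamma_0$.} Let $F(r,x)=\E[w/(1+xw)]$ under $\mathcal P_r$. It is nonincreasing in $|r|$ and in $x$. Splitting the points at $s=\sqrt x$, and using $\E w=1/|r|$ and $\E w^2=r^{-2}+|r|^{-3}$, we get
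\begin{equation}\label{eq:F}
F\le\frac2{\sqrt x},\qquad0\le\frac1{|r|}-F\le x\,\E w^2,\qquad-\partial_xF=\E\Bigl(\frac w{1+xw}\Bigr)^2\le\min\Bigl(\frac Fx,\E w^2\Bigr).
\end{equation}
Let $\mathcal M(x)=\sum_iF(r_i,x)a_ia_i^\top$ and $\mathcal M_0(x)=n\E[F(\varepsilon,x)aa^\top]$. For $x$ within a factor $L^C$ of $\gamma$,
\begin{equation}\label{eq:M}
\mathcal M(x)=n\ell\,(I+o(1)),\qquad\|x\mathcal M'(x)\|\le Cn,\qquad\|\mathcal M(x)-\mathcal M_0(x)\|\lesssim n\delta .
\end{equation}
The first two relations follow from \eqref{eq:F}, \eqref{eq:layer} and \eqref{eq:log}. For the third, integrate Lemma~\ref{lem:data}(c) over the level sets of $F$. This gives a deviation $\lesssim n\gamma^{1/4}$, and by (A2) replacing $\theta$ with $0$ in the expectation costs $\lesssim n|\theta|$.

By continuity, there is $q\in[\gamma/L^2,\gamma]$ with $q=\E\,a^\top\mathcal M_0(q)^{-1}a$. Put $\Gamma_0=\mathcal M_0(q)^{-1}$. By \eqref{eq:HW}, $|a_i^\top\Gamma_0a_i/q-1|\lesssim\delta$ for all $i$. In particular, $|a_i|^2\asymp p$.

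{\it Step 2: variances.} Let $Y_i=a_i^\top\Lambda_{(i)}^{-1}a_i$ and $E_i=\{\gamma L^{-96}\le Y_i\le\gamma\}$. This event is independent of $w_i$, and its complement has negligible probability. The upper bound follows from \eqref{eq:chernoff}. For the lower bound, let $S$ be the set of indices other than $i$ occurring in $\omega_{h_0}$. Since $p\ge n^\lambda$, we have $|S|\le p/L^4$ except with negligible probability. Then use $Y_i\ge|\Pi_S^\perp a_i|^2/\|Q+\Lambda_{h_0}\|$.

The Sherman--Morrison formula gives
\begin{gather*}
\Lambda_{(i)}^{-1}-\Lambda^{-1}=\frac{w_i}{1+w_iY_i}\Lambda_{(i)}^{-1}a_ia_i^\top\Lambda_{(i)}^{-1},\qquad
\hat\theta-\hat\theta_{(i)}=\frac{w_i\,r_i(\hat\theta_{(i)})}{1+w_iY_i}\Lambda_{(i)}^{-1}a_i,\\
\Lambda^{-1}a_i=\frac{\Lambda_{(i)}^{-1}a_i}{1+w_iY_i},\qquad r_i(\hat\theta)=\frac{r_i(\hat\theta_{(i)})}{1+w_iY_i}.
\end{gather*}
Put $g_i=\min(\gamma^{-3/2},r_i^{-2}+|r_i|^{-3})$. On $E_i$, the mean over $w_i$ of $w_i^2/(1+w_iY_i)^2$ is $\lesssim g_i$, and that of $(1+w_iY_i)^{-4}$ is at least $1/2$. For a unit vector $v$, the Efron--Stein inequality therefore gives, up to negligible terms,
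\[
\Var(v^\top\Lambda^{-1}v)\lesssim\E\sum_ig_i(a_i^\top\Lambda^{-1}v)^4,\qquad
\Var(v^\top\hat\theta)\lesssim\E\sum_ig_i(a_i^\top\Lambda^{-1}v)^2r_i(\hat\theta)^2 .
\]
By \eqref{eq:layer} and Lemma~\ref{lem:data}(b), for every unit vector $u$,
\[
\sum_ig_i(a_i^\top u)^4\lesssim n/\gamma+\gamma^{-3/2}p^2\le n^2\delta^2,\qquad\sum_ig_ir_i^2(a_i^\top u)^2\lesssim n .
\]
Write $r_i(\hat\theta)=r_i-a_i^\top(\hat\theta-\theta)$ and use Cauchy--Schwarz and (a). Since $1/n\le\delta^2\gamma$, we obtain
\begin{equation}\label{eq:var}
\Var(v^\top\Lambda^{-1}v)\lesssim\delta^2/n^2,\qquad\Var(v^\top\theta')\lesssim\delta^2(|\theta|^2+\gamma).
\end{equation}

{\it Step 3: the matrix $\Gamma=\E\Lambda^{-1}$.} Let $q_i=a_i^\top\Gamma a_i$. By \eqref{eq:F}, $\E(Y_i-a_i^\top\Lambda^{-1}a_i)^2\le C\gamma^{5/2}$. With \eqref{eq:var}, this gives $\E(Y_i-q_i)^2\lesssim\delta^2\gamma^2$. In particular, $\Delta_*:=\max_i|\log(q_i/q)|\le C\log L$.

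Integrating over $w_i$, we find
\begin{equation}\label{eq:loo}
\E[w_i\Lambda^{-1}a_i]=\E[F_i\Lambda^{-1}a_i]+\text{error},\qquad F_i=\frac{\one_{E_i}F(r_i,Y_i)}{1-Y_iF(r_i,Y_i)}.
\end{equation}
The error equals $\E[\one_{E_i^c}F(r_i,Y_i)\Lambda_{(i)}^{-1}a_i]$. By \eqref{eq:F}, it is negligible even after multiplication by $1+|r_i|$. Also by \eqref{eq:F}, $\E(F_i/F(r_i,q_i)-1)^2\lesssim\delta^2$.

Substitute \eqref{eq:loo} into $I=\E[\Lambda^{-1}\Lambda]$ and apply Cauchy--Schwarz with the weights $F(r_i,q_i)$. This yields
\[
\Bigl\|I-\Gamma\sum_iF(r_i,q_i)a_ia_i^\top\Bigr\|\lesssim\delta .
\]
The sum lies between $\mathcal M(qe^{\Delta_*})$ and $\mathcal M(qe^{-\Delta_*})$. By \eqref{eq:M}, $nL\|\Gamma-\Gamma_0\|\le C\Delta_*/L+L^C\delta$. Evaluating the quadratic forms at $a_i$ gives $\Delta_*\le C\Delta_*/L+L^C\delta$. Hence $\Delta_*\lesssim\delta$ and $\|\Gamma-\Gamma_0\|\lesssim\delta/n$.

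{\it Step 4: the mean.} We have $\E\theta'-\theta=-\Gamma\nabla V_0+\sum_ir_i\E[w_i\Lambda^{-1}a_i]$. By \eqref{eq:F} and Step 3, up to a negligible term,
\[
\bigl(\E\,r_i^2(F_i-F(r_i,q))^2\bigr)^{1/2}\lesssim\delta\min(1,\gamma/r_i^2)+\gamma/(|r_i|\vee\sqrt\gamma).
\]
For these weights, the right-hand side of \eqref{eq:layer} is $\lesssim n\delta\sqrt\gamma$. So \eqref{eq:loo} and Cauchy--Schwarz give
\[
\Bigl|\E\theta'-\theta+\Gamma\Bigl(\nabla V(\theta)+\sum_i\chi(r_i)a_i\Bigr)\Bigr|\lesssim\delta\sqrt\gamma,\qquad\chi(r)=\sgn r-rF(r,q).
\]
The function $\chi$ is odd, and $|\chi(r)|\le\min(1,\gamma/|r|+\gamma/r^2)$. By \eqref{eq:layer}, the terms with $|r_i|>\gamma^{1/4}$ contribute $\lesssim n\gamma^{3/4}$ to the sum. On $[-\gamma^{1/4},\gamma^{1/4}]$, the total variation of $\chi$ is at most $CL$, by the monotonicity of $F$. By Lemma~\ref{lem:data}(c), the sum of the remaining terms differs from its population mean by $\lesssim n\gamma^{5/8}$. That mean is $\lesssim n\gamma$, because $\chi$ is odd and $f$ is Lipschitz.

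Combining this with \eqref{eq:grad} and Step 3, we get $|\E\xi|\lesssim\delta(|\theta|+\sqrt\gamma)$. With \eqref{eq:var}, this proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: the lower bound}
Fix $\lambda\in(0,\eta/4)$ and let $D=\min(D_n,n^{-2\lambda})\ge c\sqrt\gamma$. Since $\lambda$ is arbitrary, it suffices to show
\begin{equation}\label{eq:goal}
\tmix(D,\epsilon)\ge\tfrac\ell2\log(nD^2)-\lambda L^2 .
\end{equation}
We may assume that the right-hand side is positive. Start at $\theta_0=De$, where $e$ is uniform on the unit sphere, and condition the first step as in the upper bound. By \eqref{eq:warm} and \eqref{eq:tail}, $|\theta_j|\le n^{-\lambda}$ for all $j\le L^2$, except with negligible probability. By \eqref{eq:tail}, the posterior is concentrated on the ball of radius $r_*=L^4\sqrt\gamma$.

Suppose first that $p<n^\lambda$. By Lemma~\ref{lem:step}(a), with probability tending to one, $\Xi\le L^4\sqrt\gamma$ in each of the first $L^2$ steps. Then $|\theta_{j+1}|\ge(1-(1+o(1))/\ell)|\theta_j|$ as long as $|\theta_j|\ge L^6\sqrt\gamma$. So the chain avoids the ball of radius $r_*$ for at least $\frac\ell2\log(nD^2/p)-o(L^2)$ steps. This proves \eqref{eq:goal}.

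Now let $p\ge n^\lambda$. For $j\le L^2$, all eigenvalues of $B_j=(I-n\Gamma_0)^j$ equal $e^{-j/\ell}n^{o(1)}$. In the notation of Lemma~\ref{lem:step}(b),
\begin{equation}\label{eq:linear}
\theta_k=DB_ke+c_k+\sum_{j<k}B_{k-1-j}\,\xi_j,
\end{equation}
where $c_k$ does not depend on $e$ and $|c_k|\lesssim\sqrt\gamma$. We claim that for every symmetric matrix $A$ not depending on $e$, with $\|A\|\le1$,
\begin{equation}\label{eq:claim}
\E\bigl[(e^\top A\xi_j)^2\one\{|\theta_j|\le n^{-\lambda}\}\bigr]\le n^{o(1)}\bigl(\delta^2D^2e^{-2j/\ell}+1/n\bigr).
\end{equation}
For $j=0$, this is immediate from Lemma~\ref{lem:step}(b).

For $j\ge1$, let $H_j$ be the entropy of the law of $(e,\theta_j)$ relative to the product of the uniform law and $\pi$. It satisfies the bound \eqref{eq:decay}. For any function $g\ge0$, the variational formula bounds $\E g(e,\theta_j)$ by $H_j$ plus the logarithm of the mean of $\exp g$ under this product. Let $N(\theta)=A\,\E[\xi\xi^\top\mid\theta]A$.

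On $\{r_*<|\theta|\le n^{-\lambda}\}$ we have $e^\top Ne\lesssim\delta^2|\theta|^2$. Take $g=cn|\theta|^2$ on this set and $g=0$ elsewhere. By \eqref{eq:tail}, the mean of $\exp g$ is at most $2$. So this set contributes $\lesssim\delta^2(H_j+1)/n$.

On $\{|\theta|\le r_*\}$ we have $\|N\|\le\alpha:=L^C\delta^2\gamma$ and $\tr N\lesssim\gamma$. Take $g=p\,e^\top Ne/(4\alpha)$ on this set and $g=0$ elsewhere. By Jensen's inequality, for $Z$ standard normal,
\[
\E_e\exp g\le\E\exp\bigl(Z^\top NZ/(4\alpha)\bigr)\le\exp\bigl(\tr N/(2\alpha)\bigr).
\]
So this set contributes $\lesssim(\alpha H_j+\gamma)/p\lesssim(\delta^2H_j+1)/n$. This proves \eqref{eq:claim}.

By \eqref{eq:linear} and \eqref{eq:claim}, outside an event of negligible probability, the difference $e^\top\theta_k-De^\top B_ke$ has second moment at most $n^{o(1)}(\delta^2D^2e^{-2k/\ell}+1/n)$. Here $\delta$ is bounded by a negative power of $n$. Take $k=\lfloor\frac\ell2\log(nD^2)-\lambda\ell L\rfloor$, so that $D\exp(-k/\ell)\ge n^{\lambda-1/2}$. By Chebyshev's inequality,
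\[
\PP\bigl(e^\top\theta_k>n^{(\lambda-1)/2}\bigr)\to1 .
\]
If $\theta\sim\pi$ is independent of $e$, then $\PP(e^\top\theta>n^{(\lambda-1)/2})\to0$, because $r_*^2/p=L^8/n$. Hence the average over $e$ of $\|P^k(De,\cdot)-\pi\|_{\rm TV}$ tends to one. This proves \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:main}. \qed

\begin{thebibliography}{99}

\bibitem{AC} J. M. Altschuler, S. Chewi (2023). Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.

\bibitem{ALZ} F. Ascolani, H. Lavenant, G. Zanella (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

\bibitem{BBL} S. Boucheron, O. Bousquet, G. Lugosi (2005). Theory of classification: a survey of some recent advances. {\it ESAIM Probab. Stat.} {\bf 9}, 323--375.

\bibitem{CCSW} Y. Chen, S. Chewi, A. Salim, A. Wibisono (2022). Improved analysis for a proximal algorithm for sampling. {\it Proceedings of COLT}.

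\bibitem{CE} Y. Chen, R. Eldan (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. {\it Proceedings of FOCS}.

\bibitem{CH} H. M. Choi, J. P. Hobert (2013). Analysis of MCMC algorithms for Bayesian linear regression with Laplace errors. {\it J. Multivariate Anal.} {\bf 117}, 32--40.

\bibitem{CEr} D. Cordero-Erausquin (2002). Some applications of mass transport to Gaussian-type inequalities. {\it Arch. Ration. Mech. Anal.} {\bf 161}, 257--269.

\bibitem{CF} D. Cordero-Erausquin, A. Figalli (2019). Regularity of monotone transport maps between unbounded domains. {\it Discrete Contin. Dyn. Syst.} {\bf 39}, 7101--7112.

\bibitem{CQ} J. Cui, Q. Qin (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041.

\bibitem{KH} K. Khare, J. P. Hobert (2012). Geometric ergodicity of the Gibbs sampler for Bayesian quantile regression. {\it J. Multivariate Anal.} {\bf 112}, 108--116.

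\bibitem{KSS} T. J. Kozubowski, A. Sarantsev, J. A. Spiker (2026). Modeling stock returns and volatility using bivariate gamma generalized Laplace law. arXiv:2605.00196.

\bibitem{KK} H. Kozumi, G. Kobayashi (2011). Gibbs sampling methods for Bayesian quantile regression. {\it J. Stat. Comput. Simul.} {\bf 81}, 1565--1578.

\bibitem{LZ} H. Lee, K. Zhang (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

\bibitem{LWK} J. S. Liu, W. H. Wong, A. Kong (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. {\it Biometrika} {\bf 81}, 27--40.

\bibitem{RV} M. Rudelson, R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. {\it Electron. Commun. Probab.} {\bf 18}, no. 82.

\bibitem{RZ} D. Russo, J. Zou (2016). Controlling bias in adaptive data analysis using information theory. {\it Proceedings of AISTATS}.

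\bibitem{Tropp} J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} {\bf 12}, 389--434.

\bibitem{Villani} C. Villani (2003). {\it Topics in Optimal Transportation}. American Mathematical Society.

\bibitem{YM} K. Yu, R. A. Moyeed (2001). Bayesian quantile regression. {\it Statist. Probab. Lett.} {\bf 54}, 437--447.

\end{thebibliography}

\end{document}
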